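# When Do Lost Packets Help? Signal-Strength Readings and the Stability Limit of Power-Controlled Remote Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remote estimation of a linear process under state-dependent transmission power is considered when the receiver takes a noisy signal-strength reading in every slot that delivers no packet. The powers, readings and Markov channel gains range over finite sets, and gains and readings are known at both ends. Loss probabilities are positive, and the process noise has a density and a finite moment of order above two. Can the readings move the mean-square stability limit? We prove that they can if and only if, for some gain and power level, a Rényi divergence between reading distributions exceeds the logarithm of a ratio of loss probabilities. Its order is $2/(d+2)$, where $d$ is the number of eigenvalues of largest modulus. We then determine the limit exactly, for every system matrix, when at each gain the reading is either uninformative or never confuses some pair of power levels. The formula contains a dimension parameter whose critical value need not be an integer. Plants lying exactly on the limit are not classified.

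## 1 Introduction

A radio that fails to decode a packet usually still measures how much energy arrived. Models of remote estimation discard this measurement. Nothing is lost by doing so if the transmission power is independent of the process. When the power depends on the state, however, the measurement carries information about the state. The sensor then faces a conflict: full power gives the best chance of delivery, but a power that never varies says nothing when delivery fails.

### 1.1 Related Work

Critical loss probabilities for estimation were studied in [2], [3]. For Markov fading, Liu et al. [4] obtained the exact condition $\rho(A)^2\rho(D\Pi)<1$, where $\Pi$ is the transition matrix of the gain and the diagonal matrix $D$ holds the loss probabilities.

State-dependent power control is treated in [1], [5], [6]. Our starting point is the model of Ren, Wu, Johansson, Shi and Shi [1], in which all failures look alike to the estimator. They assume a worst-gain version of the condition above. For scalar processes they obtain an optimal pair consisting of a symmetric power rule and a linear predictor. Receivers that can tell silence from a failed attempt appear in [7], [8], which study the structure of optimal policies.

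A second line of work concerns coding for unstable systems. Data-rate theorems are given in [9] for constant rates and in [10] for random rates, where the necessary conditions are indexed by invariant subspaces. Sahai and Mitter [11] reduce moment stabilization to anytime capacity. Sahai [12] evaluates the associated delay exponent through Gallager's function for output-symmetric channels with positive zero-error capacity. These results do not evaluate the present channel, which fades, is asymmetric, and delivers the entire state with an input-dependent probability.

### 1.2 Contributions

We add a reading to the model of [1] and ask: *which detectors allow a more unstable process to be estimated, and by how much?* To our knowledge this question has not been considered. Under Assumptions 1 and 2 below, the results are as follows.

Theorem 1 answers the first part for every detector and every system matrix. An informative detector may leave the limit of [4] unchanged. Once it passes an explicit Rényi divergence test, it strictly improves that limit. The proof uses a stack search that needs no error-free signal.

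Theorem 2 answers the second part when each gain is either uninformative or has two power levels that are never confused. This covers all noiseless quantizers of received power. For example, take a scalar process with on–off power, constant gain and success probability $q$. Telling silence from corruption moves the limit from

$$|A|<(1-q)^{-1/2}\qquad\text{to}\qquad |A|<1+(1-q)^{-1/2}.$$

For vector processes there is one condition for every *real* dimension $s\in[1,n]$, and the integer ones do not suffice.

Several tools are borrowed. The lower bound combines a Hölder argument of the type in [13], the optimality conditions for Gallager's function [14], and Falconer's integral estimate [15]. Unbounded noise is handled by zooming, with a variant of the functional in [9]. The code of Section 5.1 follows the list-decoding scheme of [12], and its scheduling resembles Blackwell's approachability argument [16]. The search of Section 4.2 is in the spirit of sequential decoding [14].

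### 1.3 Paper Organization

Sections 2 and 3 give the model, the problem and two lemmas, which are proved in the appendices. Sections 4 and 5 contain the two theorems. Section 6 concludes.

### Notation

The Euclidean norm is $\|\cdot\|$, the spectral radius is $\rho(\cdot)$, and $|I|$ is the volume of a cube $I$. The letter $C$ denotes a positive constant that may change between occurrences. For $0<\beta<1$, the Rényi divergence is

$$D_\beta(P\|Q)=\frac1{\beta-1}\log\sum_yP(y)^\beta Q(y)^{1-\beta}\in[0,\infty].$$

## 2 System Model

### 2.1 State Process

The sensor observes $x_k\in\mathbb R^n$, where

$$x_{k+1}=Ax_k+w_k,\qquad k\ge0.$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the moduli of the eigenvalues of $A$, counted with algebraic multiplicity, with $\lambda_1>0$. Let $d$ be the number of them equal to $\lambda_1$.

**Assumption 1.** The $w_k$ are i.i.d. with a density $\mu_w$ and are independent of $x_0$. Both $w_k$ and $x_0$ have a finite moment of order $2+2\kappa_0$ for some $\kappa_0>0$.

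### 2.2 Wireless Communication Model

In slot $k\ge1$ the channel has gain $h_k$, and the sensor sends $x_k$ with power $u_k\in\mathcal U$. The packet is lost with probability $p(u_k,h_k)$. A silent slot counts as a loss. After a loss the receiver obtains a reading $y_k\in\mathcal Y$ with law $R_{u_k,h_k}$. Thus

$$W_h(y|u)=p(u,h)R_{u,h}(y)$$

is the probability of a loss with reading $y$. The receiver of [1] corresponds to a one-point set $\mathcal Y$.

**Assumption 2.**

(i) The gain is an irreducible finite-state Markov chain with transition matrix $\Pi$, independent of the process.

(ii) The sets $\mathcal U$ and $\mathcal Y$ are finite. With $\bar u=\max\mathcal U$ and $\bar p(h)=p(\bar u,h)$, we have $p(u,h)\ge\bar p(h)>0$.

(iii) Given $(u_k,h_k)$, the outcome of slot $k$ is independent of earlier outcomes and of the state and gain trajectories.

(iv) Before slot $k$, both ends know $h_k$ and all earlier gains and outcomes, including readings.

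For a nonnegative function $G$ of the gain, put $r(G)=\rho(\operatorname{diag}(G)\Pi)$. By Perron–Frobenius theory, $r$ is continuous and monotone, and strictly monotone on positive functions. For positive $G$,

$$C^{-1}r(G)^t\le\mathbb E\Big[\prod_{i=1}^tG(h_i)\,\Big|\,h_1\Big]\le C\,r(G)^t. \tag{1}$$

For nonnegative $G$ the upper bound holds with any larger number in place of $r(G)$.

### 2.3 Transmission Power Controller and Remote Estimator

Let $\mathcal O_k^-$ and $\mathcal O_k^+$ be the receiver's information before and after slot $k$. A policy consists of measurable maps

$$u_k=f_k(x_{0:k},\mathcal O_k^-),\qquad \tilde x_k=g_k(\mathcal O_k^+).$$

## 3 Problem Definition

For a price $\alpha\ge0$, the average cost is

$$\mathcal J=\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\mathbb E\big[\|x_k-\tilde x_k\|^2+\alpha u_k\big].$$

Call $A$ *estimable* if some policy has $\mathcal J<\infty$. This does not depend on $\alpha$. Define

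$$c^*=\sup\{c>0: cA\text{ is estimable}\},\qquad c_0=\big(\lambda_1^2\,r(\bar p)\big)^{-1/2}.$$

The number $c_0$ is the limit of [4] at constant full power.

**Problem 1.** Decide when $c^*>c_0$, and find $c^*$.

### 3.1 A Lower Bound on the Error

For $s>0$ let $\nu=s/(s+2)$ and

$$G_s(h)=\min_P\sum_y\Big(\sum_uP(u)W_h(y|u)^{\nu}\Big)^{1/\nu}, \tag{2}$$

where $P$ ranges over distributions on $\mathcal U$. This is Gallager's expression with parameter $2/s$, applied to the substochastic kernel $W_h$. It is positive and continuous in $s$. For $0<s\le n$ and $j=\lceil s\rceil$, put

$$\Lambda_s=\lambda_1\cdots\lambda_{j-1}\lambda_j^{\,s-j+1},\qquad \Gamma_s=\Lambda_s^{2/s}\,r(G_s),\qquad \Gamma=\sup_{1\le s\le n}\Gamma_s .$$

**Lemma 1.** If $\Gamma>1$, then $\mathbb E\|x_k-\tilde x_k\|^2$ grows at least exponentially under every policy. Hence $c^*\le\Gamma^{-1/2}$ for every $A$.

The proof is in Appendix A.

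### 3.2 Reduction to a Single Round

Choose real coordinates in which $A=\operatorname{diag}(A_1,\dots,A_l)$. The block $A_j$, of size $d_j$, collects the eigenvalues with the $j$th largest distinct modulus, so $d_1=d$.

Both ends maintain a center $\hat x$ and scales $\Delta_1,\dots,\Delta_l>0$. The sensor also knows $e=x-\hat x$, with blocks $e_j$. For parameters $K\ge1$ and $0<\kappa\le\kappa_0$, let

$$m(e,\Delta)=\begin{cases}\Delta,&\|e\|\le\Delta,\\ (K\|e\|)^{1+\kappa}\Delta^{-\kappa},&\|e\|>\Delta.\end{cases}$$

This function is homogeneous of degree one and nondecreasing in $\|e\|$. It satisfies

$$\max(\|e\|,\Delta)\le m(e,\Delta)\le\Delta+(K\|e\|)^{1+\kappa}\Delta^{-\kappa}, \tag{3}$$

$$m(e,K\Delta)\le K^{-\kappa}m(e,\Delta)\quad\text{if }\|e\|>\Delta. \tag{4}$$

Write $m_j=m(e_j,\Delta_j)$. For $0<\eta\le1$, let

$$V(m_1,\dots,m_l)=\Big(\sum_jd_jm_j^\eta\Big)^{2/\eta}.$$

A *round* is a protocol of at most $N$ slots. Its powers depend on the initial $(e,\Delta)$, on the gains and readings seen so far in the round, and on a fresh random seed shared by both ends. It is aborted if a packet is delivered.

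On the event $\mathcal F$ of no delivery, the round stops after $T\ge1$ slots with corrections $\hat e_j$ and new scales $\Delta_j'$. The decision to stop and these outputs must be functions of $\Delta$, the seed, and the observed gains and readings. Put $m_j'=m(e_j-\hat e_j,\Delta_j')$. A block is *unchanged* if $\hat e_j=0$ and $\Delta_j'=\Delta_j$.

**Lemma 2.** Suppose there are numbers $\mu_j>\rho(A_j)$, parameters $K,\kappa,\eta$, and a round such that

$$\mathbb E\big[\mathbf 1_{\mathcal F}\,V(\mu_1^Tm_1',\dots,\mu_l^Tm_l')\big]\le\tfrac1{16}V(m_1,\dots,m_l) \tag{5}$$

for all $e$, $\Delta$ and initial gains. Then $A$ is estimable, by a policy that uses no random seed.

The proof is in Appendix B. By (1), a long full-power round that changes nothing satisfies (5) when $\lambda_1^2r(\bar p)<1$. This recovers $c^*\ge c_0$.

## 4 Benefit of Readings: A Rényi Divergence Criterion

**Theorem 1.** Under Assumptions 1 and 2, $c^*>c_0$ if and only if some power $u$ and gain $h$ satisfy

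$$D_{2/(d+2)}\big(R_{\bar u,h}\,\|\,R_{u,h}\big)>\log\frac{p(u,h)}{\bar p(h)}. \tag{6}$$

In that case there is $c_1>c_0$ such that $cA$ is estimable for all $0<c<c_1$. Otherwise $c^*=c_0$.

The left side of (6) measures how noticeable a lower power is, and the right side measures the extra loss it causes. The transition matrix plays no role, and the plant enters only through $d$.

**Remark 1.** Take on–off power with success probability $1/2$, and a binary reading that is wrong with probability $\epsilon<1/2$. For $d=1$, condition (6) reads

$$\epsilon^{1/3}(1-\epsilon)^{2/3}+\epsilon^{2/3}(1-\epsilon)^{1/3}<2^{-1/3},$$

which holds for $\epsilon$ below about $0.18$. For $d=2$ the cutoff is about $0.146$. A detector that is right four times out of five does not move the limit at all.

**Remark 2.** The improvement requires giving up the symmetric rules of [1]. Let $x_0$ and $w_k$ be symmetric about zero. Define the innovation as $x_k$ minus its linear prediction from the last delivered state, or from zero if there is none. Suppose the power is an even function of the innovation, selected using $\mathcal O_k^-$.

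By induction, the conditional law of the innovation stays symmetric whatever the readings are. The linear prediction is therefore the optimal estimate. Given the state and gain trajectories, the first $k$ packets are lost with probability at least $\prod_i\bar p(h_i)$. The mean-square error is thus at least $C^{-1}r(\bar p)^k\,\mathbb E\|x_k\|^2$, which diverges if $\lambda_1^2r(\bar p)>1$.

In the rest of this section $\nu=d/(d+2)$. Condition (6) is equivalent to

$$\sum_yW_h(y|u)^\nu W_h(y|\bar u)^{1-\nu}<\bar p(h). \tag{7}$$

### 4.1 Necessity

Suppose (7) fails for all $(u,h)$. Average over a minimizer $P$ in (2) with $s=d$, and apply Hölder's inequality:

$$\bar p(h)\le\sum_y\Big(\sum_uP(u)W_h(y|u)^\nu\Big)W_h(y|\bar u)^{1-\nu}\le G_d(h)^\nu\,\bar p(h)^{1-\nu}.$$

Hence $G_d\ge\bar p$ and $\Gamma\ge\Gamma_d\ge\lambda_1^2r(\bar p)$. Lemma 1 gives $c^*\le c_0$.

### 4.2 A Stack Search

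Now suppose (7) holds at $(u^*,h^*)$. Using the seed, replace each reading by a uniform symbol with a small probability. This preserves (7), so we may assume that all readings have positive probability. Put

$$R=R_{\bar u,h^*},\qquad \ell(y)=\frac{W_{h^*}(y|u^*)}{W_{h^*}(y|\bar u)},\qquad \bar\ell=\max_y\ell(y)\ge1.$$

Then (7) says $\mathbb E_R\,\ell^\nu<1$. Choose $b>1$ and then $0<\delta<2^{-d}$ such that

$$\beta:=\mathbb E_R\,\ell^{\nu b}<1,\qquad 2^{-d(b-1)}+(2^d\delta)^b\le1. \tag{8}$$

The sensor holds a point $z\in I_0=[0,1)^d$. A *test* of a set $I$ is a slot with gain $h^*$ in which the sensor uses $u^*$ if $z\in I$ and $\bar u$ otherwise. Suppose sets $I_1,\dots,I_t$ are tested, each chosen from earlier readings. The probability of $t$ losses with readings $y_1,\dots,y_t$ is

$$\bar p(h^*)^t\,L_t(z)\prod_{i\le t}R(y_i),\qquad L_t(z)=\prod_{i\le t:\ z\in I_i}\ell(y_i). \tag{9}$$

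We write $\mathbb P_R$ for the reference law, under which the readings are i.i.d. with law $R$ and independent of $z$.

Both ends keep a stack of pairs $(I,v)$, where $I$ is a half-open dyadic cube and $v>0$ is its value. A *pass* starts with the single entry $(I_0,1)$. It repeatedly applies the following rules to the top entry $(I,v)$.

(a) If $v\le\delta$, delete the entry.

(b) If $v>1$, reset its value to $2^d\delta$. Push the $2^d$ children of $I$ above it, each with $2^{-d}$ times the old value.

(c) Otherwise test $I$ and multiply $v$ by $\ell(y)^\nu$, where $y$ is the reading.

The pass ends when the stack is empty. The search runs $n_0$ passes, after which it is *exhausted* and tests only the empty set.

**Lemma 3.** The following hold after $t$ tests.

(i) $\mathbb P_R(\text{not exhausted})\le Ce^{-\zeta t}$, where $\zeta>0$ does not depend on $n_0$.

(ii) If the search is exhausted, then $L_t(z)\le\delta^{n_0/\nu}$ on $I_0$.

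(iii) Otherwise $L_t(z)\le C\|z-\hat z\|^{-d-2}$ on $I_0$, where $\hat z$ is the center of the top cube.

*Proof.* Values never exceed $\bar\ell^{\,\nu}$, so only finitely many steps (a) and (b) occur between tests. We regard them as completed after each test.

Let $\Psi$ be the sum of $v^b$ over the stack plus the number of passes not yet begun. Initially $\Psi=n_0$. By (8), neither (a), (b), nor the start of a pass increases $\Psi$.

Before exhaustion, test $i$ changes $\Psi$ by $X_i=v^b(\ell(y_i)^{\nu b}-1)$, where $\delta<v\le1$. This variable is bounded and has conditional mean at most $-(1-\beta)\delta^b$. After exhaustion, set $X_i$ equal to that constant. If the search is not exhausted, then $\sum_{i\le t}X_i\ge-n_0$. The Azuma–Hoeffding inequality gives (i).

The search is depth first. Hence the parent of every stack cube other than $I_0$ lies below it on the stack, has value $2^d\delta$, and contains the top cube. The top cube contains no other stack cube.

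For $z\in I_0$, let $(I,v)$ be the entry with the smallest cube containing $z$. We claim that, when $i$ passes have been completed,

$$L_t(z)^\nu|I|\le\delta^iv. \tag{10}$$

This holds initially. Rule (c) multiplies both sides by $\ell(y)^\nu$ on the top cube and changes nothing elsewhere. Rule (b) divides both sides by $2^d$ on the top cube. Under rule (a), the points of the deleted cube pass to its parent, whose volume is $2^d|I|$ and whose value is $2^d\delta\ge2^dv$. If the deleted cube is $I_0$, we obtain $L_t^\nu\le\delta^{i+1}$. This starts the next pass and also proves (ii).

Finally, either $I=I_0$ or the parent of $I$ contains $\hat z$. Thus $\|z-\hat z\|\le2\sqrt d\,|I|^{1/d}$. By (10), $L_t(z)\le\bar\ell\,|I|^{-(d+2)/d}$, which proves (iii). ∎

### 4.3 Contraction of the Dominant Block

Let the seed include an independent point $\omega$, uniform on $[\frac14,\frac34)^d$. If $\|e_1\|\le\Delta_1$, the sensor answers the tests with

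$$z=\omega+\frac{e_1}{4\Delta_1}.$$

Otherwise it uses $\bar u$ throughout, and (9) holds with $L_t=1$. After $t$ tests, set

$$(\hat e_1,\Delta_1')=\begin{cases}(0,\ K\Delta_1),&\text{if the search is exhausted},\\ \big(4\Delta_1(\hat z-\omega),\ \bar\ell^{\,-t}\Delta_1\big),&\text{otherwise}.\end{cases}$$

We bound $\chi=\mathbb E_R[L_t\,(m_1'/m_1)^2]$, where the expectation includes $\omega$.

First let $\|e_1\|\le\Delta_1$. By Lemma 3(ii), exhaustion contributes at most $K^2\delta^{n_0/\nu}$. Without exhaustion, (3) gives

$$m_1'/m_1\le\bar\ell^{\,-t}+(4K\|z-\hat z\|)^{1+\kappa}\,\bar\ell^{\,\kappa t}.$$

The point $z$ has density at most $2^d$, and $L_t\le\bar\ell^{\,t}$. By Lemma 3(i) and (iii), this case contributes at most

$$Ce^{-\zeta t}\Big(1+\bar\ell^{\,2\kappa t}\int_{\|x\|\le\sqrt d}\|x\|^{2\kappa-d}\,dx\Big).$$

The integral is finite because $\kappa>0$.

Next let $\|e_1\|>\Delta_1$. By (4), exhaustion contributes at most $K^{-2\kappa}$. Without exhaustion, $\|\hat e_1\|\le4\sqrt d\,\|e_1\|$, so (3) gives $m_1'/m_1\le C\bar\ell^{\,\kappa t}$.

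In both cases,

$$\chi\le K^{-2\kappa}+K^2\delta^{n_0/\nu}+C\big(e^{-\zeta}\bar\ell^{\,2\kappa}\big)^t,$$

where $C$ does not depend on $t$, $e$ or $\Delta$. Fix $\kappa\in(0,\kappa_0]$ with $\bar\ell^{\,2\kappa}<e^\zeta$. Choosing $K$, then $n_0$, then $t$ large makes $\chi$ as small as we wish, uniformly in $(e,\Delta)$.

### 4.4 Construction of the Round

Rescale $A$ so that $c_0=1$. The round lasts $N$ slots. The first $t$ slots with gain $h^*$ are used for the tests, and all other slots use $\bar u$. Blocks $j\ge2$ are unchanged. On the event $\mathcal B$ that $h^*$ occurs fewer than $t$ times, block 1 is unchanged too.

Condition on the gains. By (9), the probability of $\mathcal F$ is at most $\bar\ell^{\,t}\prod_{i\le N}\bar p(h_i)$. Outside $\mathcal B$, the expectation of $\mathbf 1_{\mathcal F}m_1'^2$ is $\chi m_1^2\prod_{i\le N}\bar p(h_i)$.

Let $\tilde p$ be $\bar p$ with its value at $h^*$ halved. Then $r(\tilde p)<r(\bar p)=\lambda_1^{-2}$ and $\mathbf 1_{\mathcal B}\prod\bar p(h_i)\le2^t\prod\tilde p(h_i)$. By (1),

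$$\lambda_1^{2N}\,\mathbb E[\mathbf 1_{\mathcal F}m_1'^2]\le C_0\Big[\chi+(2\bar\ell)^t\Big(\frac{r(\tilde p)}{r(\bar p)}\Big)^N\Big]m_1^2,$$

$$\rho(A_j)^{2N}\,\mathbb E[\mathbf 1_{\mathcal F}m_j'^2]\le C_0\,\bar\ell^{\,t}\Big(\frac{\rho(A_j)}{\lambda_1}\Big)^{2N}m_j^2,\qquad j\ge2.$$

Here $C_0$ depends only on $\Pi$, $\bar p$ and $h^*$. Make $\chi$ small and then $N$ large, so that every coefficient on the right is below $1/(32n)$. The coefficients remain below $1/(16n)$ when each $\rho(A_j)$ on the left is replaced by a slightly larger $\mu_j$.

For $\eta=1$ we have $\sum d_jm_j^2\le V\le n\sum d_jm_j^2$, so (5) holds. Lemma 2 applies to every $cA$ with $c\rho(A_j)<\mu_j$ for all $j$. These values of $c$ form an interval $(0,c_1)$ with $c_1>1$. Theorem 1 follows. ∎

## 5 Stability Limit: Fractional Dimension Interpretation

Call a gain $h$ *blind* if $R_{u,h}$ does not depend on $u$. Call it *separating* if two of the laws $R_{u,h}$ have disjoint supports. The other power levels may then be confused arbitrarily. Let $p_0(h)=0$ at separating gains and $p_0(h)=\bar p(h)$ elsewhere.

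**Theorem 2.** Let Assumptions 1 and 2 hold. If $\Gamma<1$ and $\lambda_1^2r(p_0)<1$, then $A$ is estimable. If every gain is blind or separating, the second condition follows from the first, and

$$c^*=\Big(\sup_{1\le s\le n}\Lambda_s^{2/s}\,r(G_s)\Big)^{-1/2}.$$

The proof is given in Section 5.2.

**Remark 3.** Suppose the reading is a deterministic function of $(u,h)$. Then every gain is blind or separating. Let $p_y(h)$ be the least loss probability among the powers that produce reading $y$. Hölder's inequality gives

$$G_s(h)=\Big(\sum_yp_y(h)^{-s/2}\Big)^{-2/s},$$

where the sum is over the readings that can occur. For on–off power, constant gain and detectable silence, $\Gamma<1$ becomes

$$\Lambda_s<1+(1-q)^{-s/2}\qquad\text{for all } s\in[1,n].$$

Non-integer values of $s$ cannot be omitted. Let $q=15/16$ and $A=\operatorname{diag}(4.9,\,3.45)$. The conditions at $s=1$ and $s=2$ hold, since $4.9<5$ and $16.905<17$. At $s=3/2$, however, $4.9\sqrt{3.45}>9$, so this plant is not estimable.

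**Remark 4.** For general detectors, $\Gamma<1$ alone is not sufficient. Take a scalar plant, one gain, three powers and three readings. Let power $i$ produce each reading other than $i$ with probability $1/2$. A uniform $P$ gives $G_1\le4/9$.

Any two powers share a reading. Hence, with the other noises and $x_0$ fixed, any two values $\xi,\xi'$ of $w_0$ share a sequence of $k$ losses and readings of probability at least $(\bar p/2)^k$. Their conditional mean-square errors therefore sum to at least $\frac12(\bar p/2)^kA^{2k-2}(\xi-\xi')^2$. With $\bar p=0.95$ and $A^2=2.2$, averaging over $\xi,\xi'$ shows that the error diverges, although $\Gamma<1$.

### 5.1 Technical Preliminaries

For a protocol of possibly unbounded duration and a number $a>0$, define its *load* as

$$\sup\ \sum_{t\ge0}a^t\,\mathbb P(\text{at least }t\text{ slots are used and the first }t\text{ packets are lost}).$$

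The supremum is over messages and initial gains. If two protocols run in succession, splitting the sum at the end of the first shows that the load is at most the product of their loads.

A bit can be sent without error as follows. Use $\bar u$ while waiting for a separating gain, and then use one of its two distinguishable powers. The load of this *reliable bit* is at most

$$S_0=1+\max_{h_1}\sum_{t\ge1}a^t\,\mathbb E\Big[\prod_{i<t}p_0(h_i)\,\Big|\,h_1\Big],$$

which is finite when $a\,r(p_0)<1$.

**Lemma 4.** Let $\sigma\ge1$, $a\,r(G_\sigma)<1$ and $a\,r(p_0)<1$. For every $M$ there is a protocol for $M$ messages that decodes correctly whenever it finishes without a delivery. Its load is at most $CM^{2/\sigma}$, with $C$ independent of $M$.

*Proof.* For every message, slot and gain $h$, draw from the seed an independent power whose law attains $G_\sigma(h)$. A *frame* consists of $F$ data slots, which use the powers assigned to the true message, followed by one reliable bit.

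Call another message a *rival* if its likelihood over all data slots so far is at least that of the true message. The reliable bit says "stop" when there is at most one rival. One further reliable bit then selects the true message from the two most likely ones, with ties ordered by index.

Fix the gains and consider the data slots of the first $i$ frames. Write $W(\mathbf y|\mathbf u)$ for the product kernel and put $\nu=\sigma/(\sigma+2)$. Given the true codeword $\mathbf u$ and the readings $\mathbf y$, the other messages are rivals independently. By Markov's inequality, each is a rival with probability

$$\pi\le\frac{\mathbb E_{\mathbf u'}W(\mathbf y|\mathbf u')^\nu}{W(\mathbf y|\mathbf u)^\nu}.$$

At least two rivals occur with probability at most $\min\{1,(M\pi)^2\}\le(M\pi)^{2/\sigma}$. Multiply by $W(\mathbf y|\mathbf u)$, average over $\mathbf u$, and sum over $\mathbf y$. Since $1-2\nu/\sigma=\nu$, the result is at most

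$$M^{2/\sigma}\sum_{\mathbf y}\big(\mathbb E_{\mathbf u}W(\mathbf y|\mathbf u)^\nu\big)^{1/\nu}=M^{2/\sigma}\prod_{\text{data slots}}G_\sigma(h_t).$$

Let $E_i$ be the event that $i$ frames pass with no delivery and no stop. Let $T_i$ be their total length, which depends only on the gains. Each waiting slot contributes a further factor $\bar p(h_t)$ to the bound on the conditional probability of $E_i$. By (1) and the strong Markov property,

$$\mathbb E[a^{T_i}\mathbf 1_{E_i}]\le M^{2/\sigma}\big(C\,(a\,r(G_\sigma))^FS_0\big)^i\le M^{2/\sigma}2^{-i}$$

for a large $F$ independent of $M$. Each frame and the final bit have bounded load. Summing over $i\ge0$ proves the lemma. ∎

### 5.2 Proof of Theorem 2

At a blind gain, $G_1(h)=\bar p(h)$. If every gain is blind or separating, then $p_0\le G_1$, so $\lambda_1^2r(p_0)\le\Gamma_1$. In view of Lemma 1, only the first assertion needs proof.

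**Parameters.** Add the same small positive number to all the $\lambda_i$. This gives block values $\mu_j>\rho(A_j)$. Let $a_s\le\mu_1^2$ be the resulting value of $\Lambda_s^{2/s}$.

As the added number tends to zero, the continuous functions $a_sr(G_s)$ decrease to $\Gamma_s$. By compactness, we can fix it so that $a_sr(G_s)<1$ on $[1,n]$ and $\mu_1^2r(p_0)<1$. By compactness again, there are $\varepsilon>0$ and a finite list of pairs $(\sigma,a)$ satisfying Lemma 4 such that each $s\in[1,n]$ has a pair with

$$2/\sigma\le2/s-\varepsilon,\qquad a\ge(1+\varepsilon)a_s. \tag{11}$$

We choose $M$, $N$ and $\eta$ below. Set $\kappa=\kappa_0$ and $K=M^{1/\kappa}$. Fix $C_1\ge1$ such that, for all $M$ and $j$, the unit ball of $\mathbb R^{d_j}$ is covered by $M$ balls of radius $C_1M^{-1/d_j}$.

**The round.** The sensor computes

$$\theta_j=\frac{m_j^\eta}{\sum_{j'}d_{j'}m_{j'}^\eta},\qquad i\in\arg\max_j\theta_j,\qquad s=1/\theta_i.$$

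Since $\sum d_j\theta_j=1$, we have $d_i\le s\le n$. Using a fixed number of reliable bits, the sensor announces $i$, a pair satisfying (11), and whether $\|e_i\|>\Delta_i$.

If $\|e_i\|>\Delta_i$, the round ends with $\hat e_i=0$ and $\Delta_i'=K\Delta_i$. Otherwise the sensor uses Lemma 4 to name a covering ball that contains $e_i/\Delta_i$. Its center and radius, multiplied by $\Delta_i$, become $\hat e_i$ and $\Delta_i'$. In both cases, using (4) in the first,

$$m_i'\le C_1M^{-1/d_i}m_i.$$

The other blocks are unchanged. A round unfinished after $N$ slots is cut off with all blocks unchanged. The uncut protocol has load at most $C_2M^{2/\sigma}$, where $C_2$ does not depend on $M$, $N$ or $\eta$.

**Verification of (5).** On $\mathcal F$,

$$\frac{V(\mu_1^Tm_1',\dots,\mu_l^Tm_l')}{V(m_1,\dots,m_l)}\le\Big(\sum_jd_j\theta_jt_j^\eta\Big)^{2/\eta},$$

where $t_j=\mu_j^T$, except that $t_i$ has the extra factor $C_1M^{-1/d_i}$ in a completed round.

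For fixed $M$ and $N$, the vector $(t_j)$ takes finitely many positive values. As $\eta\to0$, the right side tends to $\prod_jt_j^{2d_j\theta_j}$, uniformly over all weights. For small $\eta$ it is therefore at most twice this product.

The weights $\theta_j$, each repeated $d_j$ times, sum to one and are at most $1/s$. Among such weights, the weighted product is largest when they are placed on the largest moduli first. Hence

$$\prod_j\mu_j^{2d_j\theta_j}\le a_s.$$

The ratio is thus at most $2C_1^2M^{-2/s}a_s^T$ in a completed round and $2a_s^N$ in a cut one. By the load bound and (11), its expectation over $\mathcal F$ is at most

$$2C_2M^{2/\sigma}\big(C_1^2M^{-2/s}+(1+\varepsilon)^{-N}\big)\le2C_2\big(C_1^2M^{-\varepsilon}+M^2(1+\varepsilon)^{-N}\big).$$

Choose $M$ and then $N$ so that this is at most $1/16$, and finally choose $\eta$ small. Lemma 2 completes the proof. ∎

## 6 Conclusion and Future Work

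For finite power, gain and reading alphabets with feedback, we characterized the detectors whose readings of lost packets raise the mean-square stability limit. We also computed the limit when every gain is blind or separating. With symmetric noise and initial state, symmetric power rules obtain none of this improvement.

Three questions remain open here. The first is the behavior exactly at the limit. The second is the value of $c^*$ for a general detector satisfying (6), where Remark 4 shows that Lemma 1 is not always tight. The third is how much survives when the readings are not fed back.

## Appendix A: Proof of Lemma 1

The map $s\mapsto\Gamma_s$ is left-continuous, so $\Gamma_s>1$ for some non-integer $s\in(0,n)$. Let $\nu=s/(s+2)$ and $j=\lceil s\rceil$. Note that $\lambda_j>0$.

For a minimizer $P$ in (2), define the distribution

$$Q_h(y)=\frac{\big(\sum_uP(u)W_h(y|u)^\nu\big)^{1/\nu}}{G_s(h)}.$$

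The derivative of the objective at $P$ toward any point mass is nonnegative. This gives

$$\sum_yW_h(y|u)^\nu Q_h(y)^{1-\nu}\ge G_s(h)^\nu\qquad\text{for all }u. \tag{12}$$

Fix a policy, and condition on $x_0$, $w_{1:k-1}$ and $h_{1:k}$. Let $W(\mathbf y|\xi)$ be the probability of $k$ losses with readings $\mathbf y$ when $w_0=\xi$. Put $Q(\mathbf y)=\prod_iQ_{h_i}(y_i)$. Inequality (12) holds for every power, so summing successively over $y_k,\dots,y_1$ gives

$$\sum_{\mathbf y}W(\mathbf y|\xi)^\nu Q(\mathbf y)^{1-\nu}\ge\prod_{i\le k}G_s(h_i)^\nu,$$

even though the powers depend on earlier readings.

On this outcome, the error norm has the form $\epsilon_{\mathbf y}(\xi)=\|A^{k-1}\xi-o_{\mathbf y}\|$, with $o_{\mathbf y}$ independent of $\xi$. It is positive for almost every $\xi$. Let $\phi$ be $\min(\mu_w,1)$ restricted to a ball on which it has positive integral. Since $2\nu=s(1-\nu)$, Hölder's inequality gives

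$$\Big(\int\phi\Big)\prod_{i\le k}G_s(h_i)^\nu\le\Big(\sum_{\mathbf y}\int\phi\,W(\mathbf y|\cdot)\,\epsilon_{\mathbf y}^2\Big)^{\nu}\Big(\sum_{\mathbf y}Q(\mathbf y)\int\phi\,\epsilon_{\mathbf y}^{-s}\Big)^{1-\nu}. \tag{13}$$

The first bracket on the right is at most the conditional mean-square error.

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $A^{k-1}$. In singular coordinates, the set $\{\epsilon_{\mathbf y}\le t\}$ has width at most $2t/\varsigma_i$ along axis $i$. As $\phi$ is bounded with bounded support,

$$\int\phi\,\mathbf 1\{\epsilon_{\mathbf y}\le t\}\le\frac{Ct^i}{\varsigma_1\cdots\varsigma_i},\qquad i\in\{j-1,j\}.$$

Integrate against $st^{-s-1}dt$, using $i=j$ for $t\le\varsigma_j$ and $i=j-1$ for $t>\varsigma_j$. Both integrals converge because $j-1<s<j$. We obtain

$$\int\phi\,\epsilon_{\mathbf y}^{-s}\le\frac{C}{\varsigma_1\cdots\varsigma_{j-1}\varsigma_j^{\,s-j+1}}\le C\Lambda_s^{-(k-1)}.$$

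The last step is a weighted geometric mean of Weyl's inequalities $\varsigma_1\cdots\varsigma_i\ge(\lambda_1\cdots\lambda_i)^{k-1}$ for $i=j-1$ and $i=j$.

By (13), the conditional mean-square error is at least $C^{-1}\Lambda_s^{2(k-1)/s}\prod_iG_s(h_i)$. Taking expectations and using (1) gives $\mathbb E\|x_k-\tilde x_k\|^2\ge C^{-1}\Gamma_s^k$. Replacing $A$ by $cA$ multiplies $\Gamma$ by $c^2$, which gives the bound on $c^*$. ∎

## Appendix B: Proof of Lemma 2

Since $\mu_j>\rho(A_j)$, we can choose the coordinates within each block so that $\|A_j\|\le\mu_j$. A change of coordinates does not affect estimability.

Run rounds consecutively from slot 1, starting with $\hat x=0$ and $\Delta_j=1$. During a round that begins in slot $k$, output $\tilde x_{k+i}=A^i\hat x$. If $x_{k'}$ is delivered, start the next round with $\hat x^+=Ax_{k'}$ and $\Delta_j^+=1$. Otherwise start it with

$$\hat x^+=A^T(\hat x+\hat e),\qquad \Delta_j^+=2\max(1,\mu_j^T\Delta_j').$$

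The noise accumulated at any time in the round has norm at most $Z=C\sum_{i<N}\|w_{k+i}\|$. Whether a given round starts at $k$ is independent of $w_k,w_{k+1},\dots$. Hence $\mathbb EZ^{2+2\kappa}$ is finite and the same for every round.

On $\mathcal F$, put $v=\mu_j^T\|e_j-\hat e_j\|$, $\delta=\mu_j^T\Delta_j'$ and $\bar\delta=\max(1,\delta)$. Regard $m$ as a function of the norm of its first argument. Then $m(v,\delta)=\mu_j^Tm_j'$, and the definition of $m$ gives

$$m(v,\bar\delta)\le1+m(v,\delta),\qquad m(Z,\bar\delta)\le1+m(v,\delta)+(KZ)^{1+\kappa}.$$

The new error in block $j$ has norm at most $2\max(v,Z)$. By monotonicity and homogeneity,

$$m_j^+\le2\,\mathbf 1_{\mathcal F}\,\mu_j^Tm_j'+2+2(KZ)^{1+\kappa}.$$

By (3), this bound also holds after a delivery.

Use the subadditivity of $x\mapsto x^\eta$ and the inequality $(x+y)^{2/\eta}\le2x^{2/\eta}+Cy^{2/\eta}$. They give

$$V^+\le8\,\mathbf 1_{\mathcal F}\,V(\mu_1^Tm_1',\dots,\mu_l^Tm_l')+C(1+Z^{2+2\kappa}).$$

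Let $V_i$ be the value at the start of round $i$. By (5),

$$\mathbb EV_{i+1}\le\tfrac12\mathbb EV_i+C.$$

This holds on average over the seed of round $i$, however the earlier seeds are fixed. We can therefore fix the seeds one after another while preserving the inequality.

Assumption 1 gives $\mathbb EV_1<\infty$, so $\sup_i\mathbb EV_i<\infty$. By (3), the total squared error in round $i$ is at most $C(V_i+Z^2)$. The first $t$ slots lie within the first $t$ rounds, and therefore $\mathcal J<\infty$. ∎

## References

[1] X. Ren, J. Wu, K. H. Johansson, G. Shi, and L. Shi, "Infinite horizon optimal transmission power control for remote state estimation over fading channels," arXiv:1604.08680, 2016.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

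[3] L. Schenato, "Optimal estimation in networked control systems subject to random delay and packet drop," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[4] W. Liu, D. E. Quevedo, Y. Li, K. H. Johansson, and B. Vucetic, "Remote state estimation with smart sensors over Markov fading channels," arXiv:2005.07871, 2020.

[5] J. Wu, Y. Li, D. E. Quevedo, V. Lau, and L. Shi, "Data-driven power control for state estimation: A Bayesian inference approach," *Automatica*, vol. 54, 2015.

[6] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," arXiv:1807.09706, 2018.

[7] M. M. Vasconcelos and N. C. Martins, "Optimal estimation over the collision channel," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] D. Ward and N. C. Martins, "Optimal remote estimation over use-dependent packet-drop channels," arXiv:1605.00690, 2016.

[9] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

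[10] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[11] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link," Parts I and II, arXiv:cs/0601007 and cs/0610146, 2006.

[12] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138, 2006.

[13] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[15] K. J. Falconer, "The Hausdorff dimension of self-affine fractals," *Math. Proc. Cambridge Philos. Soc.*, vol. 103, 1988.

[16] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.
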